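\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter

\title{A Short Proof of the Linear-in-Commitment Characterization for Ridesharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Linear-in-Commitment Characterization}
\institute{}
\maketitle

\begin{abstract}
We consider ridesharing among commuters who may fail to make their trips. Zhao, Ramchurn and Jennings characterized the ex-post truthfulness of their commit-based-pay mechanism by a condition on valuations called linearity in commitment. We give a short proof of this characterization for any setting with at least two commuters and two allocations. The new part is the proof of necessity. From any nonlinear valuation we build one explicit profile in which some commuter's utility is, up to a constant, the negative of the social welfare. The mechanism then selects her worst allocation, and an explicit misreport gives her the best one. If the given valuation is linear at a single allocation, for instance if travelling alone is worth zero, then all the other valuations in this profile are linear.
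\end{abstract}

\section{Introduction}
\noindent A shared ride is useful only if the people sharing it turn up. A ridesharing system that aims to maximize social welfare must therefore learn both what a schedule is worth to each commuter and how likely she is to travel. The second quantity enters the valuations of the other commuters, so the classical payments of Groves~\cite{Groves} may reward her for misreporting it.

In task allocation, Porter et al.~\cite{Porter} overcame this difficulty by making an agent's payment depend on whether she actually completes her task, and Ramchurn et al.~\cite{Ramchurn} extended the approach to settings with trust. Zhao, Ramchurn and Jennings~\cite{ZRJ} adapted it to ridesharing. Their main result \cite[Theorems 3 and 4]{ZRJ} is that their \emph{commit-based-pay} mechanism is ex-post truthful if and only if valuations are \emph{linear in commitment}, that is, affine in each commuter's probability of travelling. The same authors later gave a version for task allocation, with essentially the same proof~\cite[Theorems 1 and 2]{ZRJ2}. We know of no other proof.

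Most of the work in both papers goes into necessity. The argument first chooses valuations that make a given allocation efficient. It then expands one agent's utility at this allocation and at a rival one, each time as welfare plus an error term. Finally, it distinguishes cases according to which error term is larger, and readjusts her valuation in each case. The nonlinearity is assumed to concern another agent's probability. The possibility of equal error terms is omitted in~\cite{ZRJ} and receives one sentence in~\cite{ZRJ2}.

We keep the idea of~\cite{ZRJ} that another commuter's valuation can be chosen to expose the error term, and replace the rest of the argument by a formula. Specifically:
\begin{itemize}
\item We prove necessity, given at least two commuters and two allocations, with one profile and one misreport. A second commuter's cost is set at the midpoint between the nonlinear valuation and its linear interpolation, which makes utility and welfare exact opposites. No allocation has to be forced, no error terms are compared, and nothing is readjusted. Ties and nonlinearity in a commuter's own probability need no separate treatment.
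\item We determine when the other commuters can be taken to be linear, as they are in the argument of~\cite{ZRJ}. This is possible if the nonlinear valuation is linear at some allocation, but it is not possible in general.
\end{itemize}
For sufficiency we give the Groves argument used in~\cite{Porter,ZRJ}, and claim no novelty. The accompanying claim of individual rationality in~\cite{ZRJ} holds when the others report truthfully and a commuter's presence does not lower the optimal welfare; we show that it can fail otherwise. Our misreport follows a principle familiar from Nisan and Ronen~\cite{NR}: under Groves-type payments, an agent gains by steering the mechanism towards the objective by which she is paid.

Section~\ref{sec_model} recalls the model. Section~\ref{sec_mech} defines the mechanism and proves sufficiency, Section~\ref{sec_nec} proves necessity, and Section~\ref{sec_con} concludes.

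\section{The Ridesharing Model}
\label{sec_model}
\noindent Let $N$ be a finite set of commuters and $A$ a finite set of feasible allocations, each specifying the roles and schedules of all commuters.\footnote{Finiteness of $A$ is explicit in~\cite{ZRJ2}. With unrestricted valuations it is needed for an efficient allocation always to exist.} Throughout, $|N|\geq 2$ and $|A|\geq 2$. The type of commuter $i$ is $\theta_i=(v_i,p_i)$. Here $p_i\in[0,1]$ is her \textbf{probability of commitment}, the probability that she makes her trip, and
\[
v_i: A\times[0,1]^N\to\mathbb{R}
\]
is her \textbf{valuation}, an arbitrary function of the allocation and of everybody's probability. (The value $-\infty$, used in an example of~\cite{ZRJ} for unacceptable schedules, is treated at the end of Section~\ref{sec_nec}.) We write $\theta=(\theta_i,\theta_{-i})$ and $p=(p_i,p_{-i})$ for profiles, and
\[
W=\sum_{i\in N}v_i
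\]
for the \textbf{social welfare} function.

Each commuter reports a type $\hat\theta_i=(\hat v_i,\hat p_i)$. A mechanism consists of an allocation policy and a payment policy.

\begin{definition}
An allocation policy $\pi^{eff}$ is \textbf{efficient} if, for every $\hat\theta$, the allocation $\pi^{eff}(\hat\theta)$ maximizes the reported welfare $\sum_{i\in N}\hat v_i(a,\hat p)$ over $a\in A$. Ties may be broken in any way.
\end{definition}

Suppose that $a$ is chosen. Let $c_j=1$ if commuter $j$ commits, which has probability $p_j$, and $c_j=0$ otherwise. Her \textbf{utility} is the expectation, over $c_j$, of $v_j(a,(c_j,p_{-j}))$ minus her payment.\footnote{This is the utility used in the proofs of both Theorems 3 and 4 of~\cite{ZRJ}. The model section of that paper writes the value term as $v_j(a,p)$. The two agree when $v_j$ is linear in commitment.}

\begin{definition}
A mechanism is \textbf{ex-post truthful at $\theta$} if, when the true profile is $\theta$ and the others report truthfully, no commuter can raise her utility by misreporting.
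\end{definition}

\section{The Commit-Based-Pay Mechanism}
\label{sec_mech}
\noindent The mechanism $(\pi^{eff},x^{com})$ of~\cite{ZRJ} chooses $a=\pi^{eff}(\hat\theta)$, observes whether $j$ commits, and charges her
\[
x_j^{com}=h_j-\sum_{k\neq j}\hat v_k\bigl(a,(c_j,\hat p_{-j})\bigr).
\]
Here $h_j=h_j(\hat\theta_{-j})$ is the largest reported welfare that the others can reach without $j$. For truthfulness, all that matters is that $h_j$ does not depend on $j$'s report.

For a function $f$ on $A\times[0,1]^N$, denote its average over $j$'s commitment by
\[
E_jf(a,p)=p_j\,f\bigl(a,(1,p_{-j})\bigr)+(1-p_j)\,f\bigl(a,(0,p_{-j})\bigr).
\]
If the others are truthful and $j$'s report leads to $a$, then her value minus her payment is $W(a,(c_j,p_{-j}))-h_j$. Whatever she reported, her utility is therefore
\begin{equation}
\label{eq_u}
E_jW(a,p)-h_j.
\end{equation}
So $j$ would like to maximize $E_jW(\cdot,p)$, while under truthful reports the mechanism maximizes $W(\cdot,p)$.

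\begin{definition}
A valuation $v_i$ is \textbf{linear at $a\in A$} if $E_jv_i(a,p)=v_i(a,p)$ for all $j\in N$ and $p\in[0,1]^N$. It is \textbf{linear in commitment}, or simply linear, if it is linear at every allocation.
\end{definition}

\begin{theorem}
\label{thm_suf}
If every valuation in $\theta$ is linear in commitment, then $(\pi^{eff},x^{com})$ is ex-post truthful at $\theta$. Under truthful reports, each commuter $j$ has utility $\max_a W(a,p)-h_j$.
\end{theorem}
\begin{proof}
Summing over the commuters gives $E_jW=W$. A truthful report thus leads to an allocation that maximizes~\eqref{eq_u} over all of $A$.
\qed
\end{proof}

In particular, the truthful equilibrium is \emph{individually rational}, meaning that all utilities are non-negative, exactly when $\max_aW(a,p)\geq h_j$ for all $j$. This is the usual condition for Clarke payments, and the proof in~\cite{ZRJ} uses it tacitly (see also~\cite[Proposition 1]{ZRJ2}). It holds whenever $j$ can be added to the others' best allocation as a lone traveller, with non-negative value to her and no effect on them.

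The definition of individual rationality in~\cite{ZRJ} also allows the others to misreport, although the proof there assumes that they do not. That stronger property is false. Let a shared ride be worth $2p_dp_r$ to a rider $r$ and $-p_dp_r$ to a driver $d$, and let travelling alone be worth zero. If $p_r=1$ and $p_d=0$, but the driver reports $\hat p_d=1$, then the truthful rider pays $1$ for a ride worth $0$.

\section{Linearity in Commitment is Necessary for Ex-Post Truthfulness}
\label{sec_nec}
\noindent We begin with an example that contains the idea of the proof. A rider $i$ values a ride with a driver $j$ at $8p_j^2$, travelling alone is worth zero to both, and $p_j=1/2$. When choosing the allocation, the mechanism counts the rider's value as $2$. If the ride is scheduled, however, it pays the driver $8$ with probability $1/2$, or $4$ on average. Let the driver's cost be the midpoint, $3$. Then the ride has welfare $-1$ and gives the driver utility $+1$. It is not scheduled if she is truthful, and she obtains it by reporting a cost of $1$.

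Midpoints reverse the sign in this way for any valuation, and they do so at all allocations simultaneously.

\begin{theorem}
\label{thm_nec}
Let $|N|,|A|\geq2$, and suppose that $v_i$ is not linear in commitment. Then there is a profile, in which $i$ has valuation $v_i$, at which $(\pi^{eff},x^{com})$ is not ex-post truthful. If $v_i$ is linear at some allocation, then the other valuations and the profitable misreport can all be chosen linear in commitment.
\end{theorem}
\begin{proof}
Fix $j\in N$, $b\in A$ and $p$ with $E_jv_i(b,p)\neq v_i(b,p)$. Fix an allocation $a_0\neq b$, taking one at which $v_i$ is linear if there is one. Fix a commuter $k\neq i$; we allow $j=i$ and $j=k$. Let the true probabilities be $p$, let everybody except $i$ and $k$ have valuation zero, and for $q\in[0,1]^N$ put
\begin{equation}
\label{eq_mid}
v_k(a,q)=
\begin{cases}
-v_i(a_0,q) & \text{if } a=a_0,\\[2pt]
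-\frac12\bigl(v_i(a,p)+E_jv_i(a,p)\bigr) & \text{if } a\neq a_0.
\end{cases}
\end{equation}
The second line does not depend on $q$, so $v_k$ is linear if $v_i$ is linear at $a_0$.

Write $w(a)=W(a,p)$. The function $W(a_0,\cdot)$ is identically zero, and for $a\neq a_0$,
\[
w(a)=\tfrac12\bigl(v_i(a,p)-E_jv_i(a,p)\bigr)=-E_jW(a,p).
\]
By~\eqref{eq_u}, the utility of $j$ at every allocation $a$ is therefore $-w(a)-h_j$.

If $j$ is truthful, the mechanism maximizes $w$. If she instead reports $p_j$ and the valuation $\hat v_j(a,q)=v_j(a,p)-2w(a)$, which is constant in $q$ and hence linear, the reported welfare becomes $-w$ and the mechanism minimizes $w$. She gains $\max w-\min w$, which is positive because $w(a_0)=0\neq w(b)$.
\qed
\end{proof}

The first assertion is Theorem 4 of~\cite{ZRJ}: truthfulness for all possible trips of the others forces $v_i$ to be linear. The second shows that $v_i$ alone is responsible for the failure. Its hypothesis holds, for example, if the allocation in which everybody travels alone is worth zero to $i$, or a constant multiple of $p_i$. Among such valuations, Theorems~\ref{thm_suf} and~\ref{thm_nec} show that the mechanism is ex-post truthful on the linear ones, and ceases to be so as soon as any other is admitted.

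The argument in~\cite{ZRJ} takes the other commuters to be linear without any such hypothesis. The same construction shows exactly when this can be done.

\begin{proposition}
\label{prop_exact}
Fix $v_i$. Then $(\pi^{eff},x^{com})$ is ex-post truthful at all profiles in which $i$ has valuation $v_i$ and the other valuations are linear if and only if, for all $j$ and $p$, the gap $\delta(a)=E_jv_i(a,p)-v_i(a,p)$ does not depend on $a$.
\end{proposition}
\begin{proof}
At such a profile, $E_jW(a,p)=W(a,p)+\delta(a)$. If $\delta$ is constant, an efficient allocation therefore maximizes~\eqref{eq_u}. If $\delta$ is not constant for some $j$ and $p$, build the profile above using the second line of~\eqref{eq_mid} at every allocation. Then $E_jW(\cdot,p)=-w$, where $w=-\delta/2$ is not constant, and the same misreport is profitable.
\qed
\end{proof}

For instance, the valuation equal to $p_j^2$ at every allocation is not linear, yet it creates no incentive to misreport when the others are linear. So the hypothesis in the second assertion of Theorem~\ref{thm_nec} cannot simply be dropped. This is the case of equal error terms omitted in~\cite{ZRJ}.

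\begin{remark}
Suppose that valuations may take the value $-\infty$, with $0\cdot(-\infty)=0$ and each $h_j$ finite. The proof of Theorem~\ref{thm_suf} is unchanged. Theorem~\ref{thm_nec} also holds, provided that $a_0$ can be chosen with $v_i(a_0,\cdot)$ finite, as it can when travelling alone is worth zero.

To see this, keep the first line of~\eqref{eq_mid}. Put $v_k(b,\cdot)=-t$ for a real $t$ strictly between $v_i(b,p)$ and $E_jv_i(b,p)$, and put $v_k=-\infty$ outside $\{a_0,b\}$. Then $W(\cdot,p)$ and $E_jW(\cdot,p)$ vanish at $a_0$ and have opposite signs at $b$, so truthfulness gives $j$ the strictly worse of these two allocations. She obtains the better one by reporting value $0$ for it and $-\infty$ for all others. With this she reports $p_j$, unless $v_i(b,p)=-\infty$, in which case she reports probability $1$. In that case $0<p_j<1$ and $E_jv_i(b,p)$ is finite, so $v_i(b,(1,p_{-j}))$ is finite, as required.
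\end{remark}

\begin{remark}
In the task allocation model of~\cite{ZRJ2}, each allocation $a$ has its own probability profile $p^a$. Formula~\eqref{eq_u} and the proofs of both theorems carry over with $(a,p^a)$ in place of $(a,p)$. In that model the other agents can always be taken linear: choose $p_j^{a_0}=0$, so that the gap at $a_0$ vanishes, and use the second line of~\eqref{eq_mid} at every allocation.
\end{remark}

\section{Conclusions}
\label{sec_con}
We have derived both directions of the characterization of Zhao, Ramchurn and Jennings by comparing two functions: the welfare $W$, which the mechanism maximizes, and its average $E_jW$, by which commuter $j$ is paid. When all valuations are linear, the two are equal. When one is not, a single choice of another commuter's valuation makes them opposite and nonconstant at the true probabilities.

Like the original argument, ours uses the freedom to choose a commuter's value for each allocation separately. It does not identify which nonlinear valuations are harmless in narrower domains, such as those in which a commuter cares only about her own car, and we leave that question open.

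\begin{thebibliography}{9}

\bibitem{Groves}
Groves, T.: Incentives in teams. Econometrica \textbf{41}(4) (1973) 617--631

\bibitem{Porter}
Porter, R., Ronen, A., Shoham, Y., Tennenholtz, M.: Fault tolerant mechanism design. Artificial Intelligence \textbf{172}(15) (2008) 1783--1799

\bibitem{Ramchurn}
Ramchurn, S.D., Mezzetti, C., Giovannucci, A., Rodriguez-Aguilar, J.A., Dash, R.K., Jennings, N.R.: Trust-based mechanisms for robust and efficient task allocation in the presence of execution uncertainty. Journal of Artificial Intelligence Research \textbf{35} (2009) 119--159

\bibitem{ZRJ}
Zhao, D., Ramchurn, S.D., Jennings, N.R.: Incentive design for ridesharing with uncertainty. arXiv:1505.01617 (2015)

\bibitem{ZRJ2}
Zhao, D., Ramchurn, S.D., Jennings, N.R.: Efficient task collaboration with execution uncertainty. arXiv:1509.05181 (2015)

\bibitem{NR}
Nisan, N., Ronen, A.: Computationally feasible VCG mechanisms. Journal of Artificial Intelligence Research \textbf{29} (2007) 19--47

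\end{thebibliography}

\end{document}
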